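# The complexity of the recurrency conditions in average cost semi-Markov decision problems: lower bounds and an algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federgruen and Tijms solved the average cost optimality equation under a simultaneous scrambling condition: for every stationary policy, any two rows of the $\nu$-step transition matrix overlap by at least $\rho$. We study how far this condition can be verified in finite models. For every $\varepsilon>0$ it is NP-hard to distinguish models satisfying it with $\nu=2$ and $\rho=1-\varepsilon$ from models in which some policy has two disjoint closed sets. In particular, it is NP-hard to tell whether the uniform mixing time is at most 2 or infinite. A similar gap holds for their condition with a policy-dependent regeneration state.

With at most $k$ actions per state, the best value of $1-\rho$ for $\nu=2$ can be approximated in polynomial time within a factor $O(\sqrt k)$. The exponent $1/2$ is optimal unless P = NP. If the condition is imposed on all products of $\nu$ transition matrices, the optimal exponent is $(\nu-1)/2$ for every fixed $\nu\ge2$.

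KEY WORDS & PHRASES: *Semi-Markov decision model, recurrency conditions, scrambling matrices, mixing time, value-iteration method, hardness of approximation, semidefinite programming.*

## 1. INTRODUCTION

We deal with a semi-Markov decision model having a finite state space $I$, finite action sets $A(i)$ and rational transition probabilities $p_{ij}(a)$, given as an explicit table. The letter $k$ denotes an upper bound on the number of actions per state. Let $F=\times A(i)$, and let $P(f)$ be the transition matrix of the stationary policy associated with $f\in F$. The model is called *multichain* if some $P(f)$ has two disjoint nonempty closed sets.

Write $\|\mu\|=\sum_j|\mu_j|$ for a row vector and $\mathrm{sp}(u)=\max u-\min u$ for a column vector. For a stochastic matrix $Q$, not necessarily square, put

$$\delta(Q)=\tfrac12\max_{i,i'}\sum_j|q_{ij}-q_{i'j}|=1-\min_{i,i'}\sum_j\min[q_{ij},q_{i'j}].$$

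Recall that $\delta(QQ')\le\delta(Q)\delta(Q')$ and $\mathrm{sp}(Qu)\le\delta(Q)\,\mathrm{sp}(u)$. Define

$$\delta_\nu=\max_{f\in F}\delta(P^\nu(f)),\qquad \Delta_\nu=\max_{f_1,\dots,f_\nu\in F}\delta(P(f_1)\cdots P(f_\nu)).$$

Both are non-increasing in $\nu$, and $\delta_\nu\le\Delta_\nu$. A multichain model has $\delta_\nu=1$ for all $\nu$.

Federgruen and Tijms [6] obtain a bounded solution to the optimality equation, even for denumerable $I$, from any one of the conditions below. Here $B<\infty$, $\nu\ge1$ and $\rho>0$.

C1. Some state $s$ is reached in at most $B$ expected transitions, from every state and under every $f$.

C1′. The same holds with a state $s(f)$ that may depend on $f$.

C2. The model is not multichain, and some finite set $K$ has $\sum_{j\in K}p^\nu_{ij}(f)\ge\rho$ for all $i$ and $f$.

C3. $\delta_\nu\le1-\rho$.

C3a. Each $f$ has a state $s(f)$ with $p^\nu_{is(f)}(f)\ge\rho$ for all $i$.

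The logical relations between such conditions are studied in [5] and [6]. Each condition refers to exponentially many matrices, so it is natural to ask for a test that works directly on the data.

Condition C1 can be tested in polynomial time, cf. [7]. So can C3 with $\nu=1$, which is the pairwise condition C3b in Lemma 2.2 of [6]. Tsitsiklis [15] proved that recognizing multichain models is NP-hard, which settles the exact verification of C2. This is the closest earlier result. Its statement leaves room for an efficient test that rejects all multichain models and accepts all models satisfying C1′, C3 or C3a with good constants.

The constants in C3 also govern the *uniform mixing time*. This is the least $n$ such that, under every stationary policy and from every state, the $n$-step distribution is within total variation distance $1/4$ of a limit independent of the initial state. It is a standard parameter in average reward learning, taken over deterministic policies in [11] and [16] and over randomized ones in [18]. Hardness is known for the mixing time of a single chain described by a circuit [3], and for convergence of products from an arbitrary finite set of stochastic matrices [4]. Neither setting is that of an explicit model whose rows are chosen independently.

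We shall show that no test of the above kind exists unless P = NP. Section 2 determines the pairs $(\nu,k)$ for which C3 is tractable and treats C1′ and C3a. Section 3 shows that hardness persists for $\nu=2$ with $\rho$ arbitrarily close to 1, when $k$ is a large enough constant. It also shows that $\delta_\nu$ and $\Delta_\nu$ are hard to approximate within $k^{(\nu-1)/2-\eta}$ for any $\eta>0$.

Section 4 matches this exponent. For fixed $\nu$ we approximate $\Delta_\nu$ within $O(k^{(\nu-1)/2})$ and $\delta_2$ within $O(\sqrt k)$, whatever the number of states. For $\delta_\nu$ with $\nu\ge3$ we prove only the lower bound.

These results concern verification of the conditions. An optimal policy of a finite model can still be found by linear programming.

## 2. MODELS WITH TWO OR THREE ACTIONS

We say that it is NP-hard to distinguish (i) from (ii) if some polynomial-time map takes satisfiable Boolean formulas to instances of type (i) and unsatisfiable ones to instances of type (ii). We begin with the tractable cases.

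LEMMA 2.1. If $\nu=1$, or if $\nu=2$ and $k\le2$, one can decide in polynomial time whether $\delta_\nu<1$.

PROOF. For $\nu=1$, compare all pairs of rows belonging to distinct states.

Let $\nu=2$. Then $\delta_2=1$ exactly when there are states $i\ne i'$, actions $a\in A(i)$, $a'\in A(i')$ and a policy $f$ with the following properties.

- The rows $p_{i\cdot}(a)$ and $p_{i'\cdot}(a')$ have disjoint supports $S$ and $S'$.
- We have $f(i)=a$ and $f(i')=a'$.
- For all $j\in S$ and $j'\in S'$, rows $j$ and $j'$ of $P(f)$ have disjoint supports.

For fixed $i,i',a,a'$, each requirement on $f$ involves at most two binary choices. Hence the existence of $f$ is a 2-satisfiability problem. ∎

For the other cases we use the following consequence of the PCP theorem [2], cf. [9].

H1. There is a constant $0<\gamma<1$ such that, given a family $E$ of three-element subsets of a set $V$ (repetitions allowed), it is NP-hard to distinguish

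(i) some colouring $\chi:V\to\{+,-\}$ leaves no member of $E$ monochromatic,

(ii) every colouring leaves at least $\gamma|E|$ members monochromatic.

The construction below adapts that of [15]. We add restarts, so that the constraints are sampled again after one transition from any state.

THEOREM 2.1. Let $(\nu_0,k)$ be $(2,3)$ or $(3,2)$. For models with at most $k$ actions per state it is NP-hard to distinguish

(i) the model is multichain,

(ii) the model satisfies all of the following:

- C3 with $\nu=\nu_0$ and $\rho=\gamma/16$;
- C3a with $\nu=4$ and $\rho=\gamma/64$;
- C1′ with $B=256/\gamma$, where $s(f)$ is always one of two given states;
- C2 with $|K|=2$, $\nu=1$ and $\rho=1/4$.

PROOF. Consider first $k=3$. Given $(V,E)$, let

$$I=\{s_+,s_-\}\cup(E\times\{+,-\})\cup V.$$

For $\sigma\in\{+,-\}$, let the distribution $\lambda_\sigma$ put mass $1/2$ on $s_\sigma$ and spread mass $1/2$ uniformly over $E\times\{\sigma\}$. The actions are as follows.

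- State $s_\sigma$ has one action, with transition law $\lambda_\sigma$.
- State $y\in V$ has actions $+$ and $-$, with laws $\lambda_+$ and $\lambda_-$.
- State $(e,\sigma)$ has an action for each $y\in e$, with law $\frac12 1_y+\frac12\lambda_\sigma$. Here $1_y$ is the unit mass at $y$.

Suppose $\chi$ leaves no member of $E$ monochromatic. Choose action $\chi(y)$ at $y$, and an element of colour $\sigma$ at $(e,\sigma)$. Then the two sets $\{s_\sigma\}\cup(E\times\{\sigma\})\cup\chi^{-1}(\sigma)$ are closed and disjoint.

Suppose next that case (ii) of H1 holds, and fix $f\in F$. Let $\mu_\sigma$ be the distribution of the element $f(e,\sigma)\in V$ when $e$ is uniform on $E$. For every colouring $\chi$,

$$(2.1)\qquad \mu_+(\chi^{-1}(-))+\mu_-(\chi^{-1}(+))\ge\gamma,$$

because each monochromatic member of $E$ contributes $1/|E|$ to one of the two terms. Colouring $y$ with $+$ exactly when $\mu_+(y)>\mu_-(y)$, we obtain

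$$\sum_y\min[\mu_+(y),\mu_-(y)]\ge\gamma.$$

Each row of $P(f)$ dominates $\lambda_\sigma/2$ for some $\sigma$. The same row of $P^2(f)$ then dominates $\mu_\sigma/8$. Thus $\delta_2\le1-\gamma/8$, which gives C3. It also gives C2 with $K=\{s_+,s_-\}$.

Now apply (2.1) to the colouring $\chi(y)=f(y)$. By symmetry we may assume $\mu_-(\chi^{-1}(+))\ge\gamma/2$. If row $i$ of $P(f)$ dominates $\lambda_-/2$, then

$$p^3_{is_+}(f)\ge\frac18\cdot\frac\gamma2\cdot\frac12=\frac\gamma{32}.$$

If it dominates $\lambda_+/2$, then going to $s_+$ and staying there gives $p^3_{is_+}(f)\ge1/16$. Hence C3a holds with $\rho=\gamma/32$ for $\nu=3$, and therefore also for $\nu=4$. Finally, C3a implies C1′ with $B=\nu/\rho$.

For $k=2$, write $e=\{y_1,y_2,y_3\}$ and add states $(e,\sigma,1)$ and $(e,\sigma,2)$. State $(e,\sigma)$ now has actions $b=1,2$, with laws $\frac12 1_{(e,\sigma,b)}+\frac12\lambda_\sigma$. State $(e,\sigma,1)$ has the action $y_1$, and state $(e,\sigma,2)$ has the actions $y_2,y_3$. As before, action $y$ has law $\frac12 1_y+\frac12\lambda_\sigma$.

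In case (i), add to each closed set the intermediate states that lead to the chosen elements. In case (ii), let $\mu_\sigma$ be the distribution of the element selected by the two successive choices. Every estimate above then holds with one more transition and one more factor $1/2$. ∎

Since $\delta_\nu$ is non-increasing in $\nu$, Lemma 2.1 and Theorem 2.1 cover all pairs $(\nu,k)$ with $k\ge2$.

REMARK 2.1. Rows with large support are needed here. If $\nu$, $k$ and the number of successors of each action are all bounded, then two rows of $P^\nu(f)$ depend on boundedly many choices. In that case $\delta_\nu$ can be computed by enumeration.

## 3. ALMOST COMPLETE SCRAMBLING IN TWO STEPS

The overlap $\rho$ in Theorem 2.1 is small. To bring it close to 1, we encode the sign $\sigma$ in such a way that a policy can preserve it only by solving a hard problem.

A *projection game* consists of finite sets $U$ and $V$, an alphabet $\Sigma$ of size $q$, and a rational probability distribution $\omega$ on a finite set of edges. Each edge $e$ has endpoints $u(e)\in U$ and $v(e)\in V$ and carries a map $\varphi_e:\Sigma\to\Sigma$. The value of the game is

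$$\mathrm{val}=\max_{\alpha:U\to\Sigma,\ \beta:V\to\Sigma}\ \omega\{e:\varphi_e(\alpha(u(e)))=\beta(v(e))\}.$$

Unequal alphabets on the two sides can be padded to a common one. We may assume that all edges have positive probability and that the distributions $\omega_U$ and $\omega_V$ of the endpoints have full support. Note that $\mathrm{val}>0$. We use two known results.

H2 (PCP theorem [2] and parallel repetition [14]). For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\eta$.

H3 (Minzer and Zheng [13]). For all $\eta,\theta\in(0,1)$ there are arbitrarily large $q$ for which it is NP-hard to distinguish $\mathrm{val}\ge\theta$ from $\mathrm{val}\le q^{-(1-\eta)}$.

We associate a model with each game. Let $Y$ be a set whose size is the least power of 2 exceeding $q$. From the rows of a Sylvester–Hadamard matrix choose functions $h_b:Y\to\{-1,1\}$, $b\in\Sigma$, that have mean zero and are orthonormal under the uniform distribution. Put

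$$Z=V\times Y,\qquad I=U\times Z,\qquad A(i)=\Sigma\times\{-1,1\},$$

so that $k=2q$. When action $(b,\sigma)$ is taken in state $(u,v,y)$, the next state $(u',v',y')$ is drawn as follows.

1. Draw an edge $e$ from $\omega$ conditioned on $u(e)=u$, and put $v'=v(e)$.
2. Draw $y'$ uniformly from the half of $Y$ on which $h_{\varphi_e(b)}=\sigma$.
3. Draw $u'$ from $\omega_U$, independently of the rest.

This model can be written down in polynomial time. Let $\pi$ be the product of $\omega_U$, $\omega_V$ and the uniform distribution on $Y$. The next proof decodes labels by Parseval's identity, a familiar device in PCP reductions, cf. [10].

LEMMA 3.1. Every row of every product $P(f_1)P(f_2)$ is within $\sqrt{\mathrm{val}}$ of $\pi$ in the norm $\|\cdot\|$. Moreover, $\Delta_n\le\mathrm{val}^{(n-1)/2}$ for all $n\ge1$.

PROOF. Write $P(f)=Q(f)L$. Here the $I\times Z$ matrix $Q(f)$ performs steps 1 and 2, and the $Z\times I$ matrix $L$ adjoins the coordinate $u'$. With $M(f)=LQ(f)$ we have

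$$(3.1)\qquad P(f_1)\cdots P(f_n)=Q(f_1)M(f_2)\cdots M(f_n)L.$$

Fix $f$ and $z\in Z$, and write $f(u,z)=(\alpha(u),\sigma(u))$. Step 2 produces the density $1+\sigma h_{\varphi_e(b)}$ with respect to the uniform distribution on $Y$. Hence

$$M(f)_{z,(v,y)}=\frac{\omega_V(v)}{|Y|}\Big(1+\sum_{b\in\Sigma}c_v(b)h_b(y)\Big),$$

where, for $e$ drawn from $\omega$,

$$c_v(b)=\mathbb E\big[\sigma(u(e))\,1\{\varphi_e(\alpha(u(e)))=b\}\ \big|\ v(e)=v\big].$$

Let $\beta(v)$ maximize $|c_v(b)|$. Since $\sum_b|c_v(b)|\le1$,

$$\sum_v\omega_V(v)\sum_bc_v(b)^2\le\sum_v\omega_V(v)|c_v(\beta(v))|\le\omega\{e:\varphi_e(\alpha(u(e)))=\beta(v(e))\}\le\mathrm{val}.$$

By the Cauchy–Schwarz inequality and orthonormality,

$$\sum_{v,y}\Big|M(f)_{z,(v,y)}-\frac{\omega_V(v)}{|Y|}\Big|\le\Big(\sum_v\omega_V(v)\sum_bc_v(b)^2\Big)^{1/2}\le\sqrt{\mathrm{val}}.$$

This holds for every $z$, so (3.1) with $n=2$ gives the first assertion. It also shows that $\delta(M(f))\le\sqrt{\mathrm{val}}$. The second assertion follows from (3.1) and the submultiplicativity of $\delta$. ∎

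LEMMA 3.2. We have $\delta_n\ge\mathrm{val}^n$ for all $n\ge1$. If $\mathrm{val}=1$, the model is multichain.

PROOF. Let $\alpha,\beta$ attain the value of the game, and define

$$(3.2)\qquad \chi(v,y)=h_{\beta(v)}(y),\qquad f(u,v,y)=(\alpha(u),\chi(v,y)).$$

Under the density $1+\sigma h_b$, the function $h_{b'}$ has mean $\sigma$ if $b'=b$ and mean zero otherwise. Therefore $\psi=Q(f)\chi$ is given by

$$\psi(u,z)=\chi(z)\,\omega\{\varphi_e(\alpha(u))=\beta(v(e))\mid u(e)=u\}.$$

It follows that $L\psi=\mathrm{val}\cdot\chi$, and so $P(f)\psi=\mathrm{val}\cdot\psi$. The function $\psi$ takes both signs, whence $\delta(P^n(f))\ge\mathrm{val}^n$.

If $\mathrm{val}=1$, every edge is satisfied and $\chi$ never changes under $f$. The sets $U\times\chi^{-1}(1)$ and $U\times\chi^{-1}(-1)$ are then closed. ∎

These lemmas yield the two main lower bounds.

THEOREM 3.1. For every $0<\varepsilon<1$ there is a $k$ such that, for models with $k$ actions per state, it is NP-hard to distinguish

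(i) the model is multichain,

(ii) all rows of all products $P(f_1)P(f_2)$ are within $\varepsilon$ of one distribution $\pi$ in the norm $\|\cdot\|$.

In case (ii), condition C3 holds with $\nu=2$ and $\rho=1-\varepsilon$.

PROOF. Apply H2 with $\eta=\varepsilon^2$, together with Lemmas 3.1 and 3.2. ∎

THEOREM 3.2. For all $0<\eta<1/2$ and $0<\theta<1$ there are arbitrarily large $k$ such that, for models with $k$ actions per state, it is NP-hard to distinguish

(i) $\delta_n\ge\theta^n$ for all $n\ge1$,

(ii) $\Delta_n\le k^{-(1/2-\eta)(n-1)}$ for all $n\ge1$.

Consequently, for fixed $\nu\ge2$ and $c<(\nu-1)/2$, neither $\delta_\nu$ nor $\Delta_\nu$ can be approximated in polynomial time within a factor $O(k^c)$, unless P = NP.

PROOF. Apply H3 with $q$ so large that $k=2q$ satisfies $k^\eta\ge2$. Then $q^{-(1-\eta)}\le k^{-(1-2\eta)}$, and the two lemmas give (i) and (ii).

Since $\delta_\nu\le\Delta_\nu$, each of these two quantities differs between the cases by a factor of at least $\theta^\nu k^{(1/2-\eta)(\nu-1)}$. Choose $\eta$ with $(1/2-\eta)(\nu-1)>c$, and then take $k$ large. ∎

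We note three consequences.

REMARK 3.1 (sufficient conditions). Let D be any property of finite models that excludes multichain models and is implied by C3 with $\nu=2$ and $\rho=1-\varepsilon$, for some fixed $\varepsilon>0$. By Theorem 3.1, deciding D is coNP-hard. Unless NP = coNP, it therefore cannot be characterized by a certificate of polynomial size that is checkable in polynomial time, such as a solution to a polynomial-size system of linear Lyapunov inequalities. By Theorem 2.1 the same holds with C1′ and $B=256/\gamma$ in place of C3, already for two actions per state.

REMARK 3.2 (mixing time). Take $\varepsilon=1/4$ in Theorem 3.1. The two-step matrix of a randomized stationary policy is a convex combination of products $P(f_1)P(f_2)$. In case (ii) its rows, and hence its stationary distribution, are within $1/4$ of $\pi$ in the norm $\|\cdot\|$. So it is NP-hard to distinguish an infinite uniform mixing time from one that is at most 2, whether or not randomized policies are included.

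REMARK 3.3 (value-iteration). Take unit transition times, apply no data-transformation, and let

$$Tu(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jp_{ij}(a)u(j)\Big\}.$$

Choosing minimizing actions bounds $T^2u-T^2u'$ above and below by vectors of the form $P(f_1)P(f_2)(u-u')$. In case (ii) of Theorem 3.1, each entry of such a vector is within $\frac\varepsilon2\,\mathrm{sp}(u-u')$ of $\pi(u-u')$. Thus, for every cost function,

$$\mathrm{sp}(T^2u-T^2u')\le\varepsilon\,\mathrm{sp}(u-u').$$

In the models constructed for case (i), use the notation of (3.2). Give cost 0 to the action $(\alpha(u),-\chi(v,y))$ in state $(u,v,y)$ and cost 2 to all other actions. Regarding $\chi$ as a function on $I$, we get $T^n\chi=(-1)^n\chi$, while the optimal average cost is 0. It is therefore NP-hard to distinguish models where value-iteration oscillates for some costs from models where $T^2$ contracts by $\varepsilon$ for all costs.

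## 4. THE SEMIDEFINITE PROGRAMMING METHOD

In this section we attain the exponent of Theorem 3.2 for $\Delta_\nu$ and for $\delta_2$. By repeating actions, we may assume that each state has exactly $k\ge2$ of them. For a real row vector $\mu$ and $t\ge0$, let

$$D_t(\mu)=\max_{f_1,\dots,f_t}\|\mu P(f_1)\cdots P(f_t)\|.$$

Then

$$(4.1)\qquad \Delta_\nu=\tfrac12\max D_{\nu-1}\big(p_{i\cdot}(a)-p_{i'\cdot}(a')\big),$$

where the maximum is over the polynomially many choices of $i\ne i'$, $a\in A(i)$ and $a'\in A(i')$.

We relax $D_t$ in two stages. First we allow negative action probabilities, which accounts for all the dependence on $k$. Then we replace numbers by vectors, which costs a factor depending only on $t$.

A *signed rule* is a real array $r=(r_{ja})$ with $\sum_ar_{ja}=1$ and $\sum_ar_{ja}^2\le1$ for all $j$. Put $P(r)_{jl}=\sum_ar_{ja}p_{jl}(a)$ and

$$N_t(\mu)=\max_{r_1,\dots,r_t}\|\mu P(r_1)\cdots P(r_t)\|,$$

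the maximum being over signed rules. Each $N_t$ is a seminorm, and $N_{t-1}(\mu P(r))\le N_t(\mu)$ for every signed rule $r$.

LEMMA 4.1. $D_t\le N_t\le k^{t/2}D_t$.

PROOF. Each $f\in F$ is a signed rule, which gives the first inequality.

A signed rule has $\sum_a|r_{ja}|\le\sqrt k$. Adding equal mass to its positive and negative parts in each state, we can write

$$r=\tfrac12(\sqrt k+1)\,r'-\tfrac12(\sqrt k-1)\,r''$$

with ordinary randomized rules $r'$ and $r''$. Thus $P(r)$ is a linear combination of matrices $P(f)$ whose coefficients have absolute sum at most $\sqrt k$. Expanding the product proves the second inequality. ∎

Let $m=(m_j)_{j\in I}$ be a family of vectors in a real Hilbert space with norm $|\cdot|$. A *splitting* of $m$ is a family $x=(x_{ja})$, possibly in a larger Hilbert space, such that

$$(4.2)\qquad \sum_ax_{ja}=m_j,\qquad\sum_a|x_{ja}|^2\le|m_j|^2\qquad\text{for all }j.$$

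For any family $x=(x_{ja})$ of vectors or numbers, define $xp$ by $(xp)_l=\sum_{j,a}x_{ja}p_{jl}(a)$.

For a finite family $m$ of vectors, let $G_m$ be a centred Gaussian family whose covariances are the inner products of these vectors. Put

$$W_t(m)=\mathbb E\,N_t(G_m).$$

This depends only on the Gram matrix of $m$. Define increasing constants by

$$\kappa_0=\sqrt{\pi/2},\qquad \kappa_t=(1+4\Lambda_t)\kappa_{t-1},\qquad\text{where }\Lambda_t^2=8\ln(20\kappa_{t-1}^2).$$

In this section $\pi$ denotes the usual number. Note that $\kappa_0W_0(m)=\sum_j|m_j|$.

The next lemma is an inequality of Grothendieck type that can be iterated. Truncating a Gaussian and absorbing its tail is a classical way to prove Grothendieck's inequality; see [1] for this and for its algorithmic use. The one-step case is essentially contained in Krivine's extension to lattices [12]. Related relaxations for neural networks are studied in [17], with a Grothendieck bound for one hidden layer. What we need is a bound for any number of steps that is independent of both $|I|$ and $k$.

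LEMMA 4.2. For every $t\ge1$ and every splitting $x$ of $m$,

$$(4.3)\qquad \kappa_{t-1}W_{t-1}(xp)\le\kappa_tW_t(m).$$

PROOF. We use induction on $t$, and abbreviate $\kappa=\kappa_{t-1}$ and $\Lambda=\Lambda_t$.

We first show that every square-integrable random row vector $\zeta$ satisfies

$$(4.4)\qquad \mathbb E\,N_{t-1}(\zeta)\le\kappa W_{t-1}(\zeta),$$

where on the right the coordinates of $\zeta$ are regarded as vectors in $L^2$.

Let $r_1,\dots,r_{t-1}$ be signed rules depending measurably on $\zeta$. Put $\zeta^0=\zeta$ and $\zeta^s=\zeta^{s-1}P(r_s)$. The random variables $x^s_{ja}=\zeta_j^{s-1}(r_s)_{ja}$ form a splitting of $\zeta^{s-1}$ in $L^2$, and $x^sp=\zeta^s$. The cases of (4.3) already proved give

$$\mathbb E\|\zeta^{t-1}\|\le\sum_j\big(\mathbb E(\zeta^{t-1}_j)^2\big)^{1/2}=\kappa_0W_0(\zeta^{t-1})\le\dots\le\kappa W_{t-1}(\zeta).$$

For $t=1$ no earlier case is needed. Choosing the rules from a countable dense set, we can measurably bring $\|\zeta^{t-1}\|$ within any prescribed distance of $N_{t-1}(\zeta)$. This proves (4.4).

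Now let $\mathcal Z$ be the class of all families $z=(z_{ja})$, in any Hilbert space, with

$$\sum_az_{ja}=0,\qquad\sum_a|z_{ja}|^2\le|m_j|^2\qquad\text{for all }j.$$

Put $\Gamma=\sup_{z\in\mathcal Z}W_{t-1}(zp)$, which is finite by Lemma 4.1.

If $x$ is a splitting of $m$, then $z_{ja}=x_{ja}-m_j/k$ defines a member of $\mathcal Z$. Also $xp=mP(r^0)+zp$, where $r^0_{ja}=1/k$ is a signed rule. The triangle inequality gives

$$(4.5)\qquad W_{t-1}(xp)\le W_t(m)+\Gamma.$$

It remains to show that $\Gamma\le4\Lambda W_t(m)$. Fix $z\in\mathcal Z$ and let $\xi=G_z$. States with $m_j=0$ contribute nothing and are omitted below. Each $\xi_j=(\xi_{ja})_a$ is a Gaussian vector in $\mathbb R^k$ with coordinate sum zero and $\mathbb E|\xi_j|^2\le|m_j|^2$. Write $\xi=\xi'+\xi''$, where

$$\xi'_j=\xi_j\,1\{|\xi_j|\le\Lambda|m_j|\}.$$

Both $\xi'_j$ and $\xi''_j$ have coordinate sum zero.

Consider first $\xi''$. The variable $R=|\xi_j|^2/|m_j|^2$ is a combination of squares of standard normal variables, with nonnegative weights of sum at most 1. By convexity, $\mathbb Ee^{R/4}\le\sqrt2$. Since $R\le3e^{R/8}$,

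$$\mathbb E[R\,1\{R>\Lambda^2\}]\le3\sqrt2\,e^{-\Lambda^2/8}\le\frac1{4\kappa^2}.$$

Hence $2\kappa\xi''$, regarded as a family in $L^2$, belongs to $\mathcal Z$. By (4.4),

$$(4.6)\qquad \mathbb E\,N_{t-1}(\xi''p)\le\kappa W_{t-1}(\xi''p)\le\Gamma/2.$$

Next fix a realization of $\xi'$. For any real row vector $\mu$ put

$$r^\pm_{ja}=\frac1k\pm\frac{\mathrm{sgn}(\mu_j)\,\xi'_{ja}}{\sqrt2\,\Lambda|m_j|},$$

with $r^\pm_{ja}=1/k$ at the omitted states. These are signed rules, since their sums are 1 and their sums of squares are at most $1/k+1/2\le1$. Therefore $N_{t-1}(\mu P(r^+)-\mu P(r^-))\le2N_t(\mu)$, that is,

$$N_{t-1}\Big(\sum_j\frac{|\mu_j|}{|m_j|}\sum_a\xi'_{ja}\,p_{j\cdot}(a)\Big)\le\sqrt2\,\Lambda N_t(\mu).$$

Keeping $\xi'$ fixed, average over $\mu$ distributed as $G_m$. Since $\mathbb E|\mu_j|=\sqrt{2/\pi}\,|m_j|$, Jensen's inequality yields

$$(4.7)\qquad N_{t-1}(\xi'p)\le\sqrt\pi\,\Lambda W_t(m).$$

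Take the expectation in (4.7), add (4.6), and take the supremum over $z$. We get $\Gamma\le\sqrt\pi\,\Lambda W_t(m)+\Gamma/2$, so $\Gamma\le4\Lambda W_t(m)$. Together with (4.5) this proves (4.3). ∎

We can now describe the method. It optimizes over the Gram matrices of successive splittings. A small rational $\eta>0$ is included so that the program is strictly feasible. Regard $p$ as the matrix with rows $(j,a)$ and columns $l$.

*Semidefinite Program for $D_t(w)$*

The variables are positive semidefinite matrices $X^1,\dots,X^t$ indexed by the state-action pairs. Write

$$M^0=w^{\mathsf T}w+\eta^2\,\mathrm{Id},\qquad M^s=p^{\mathsf T}X^sp+\eta^2\,\mathrm{Id}\quad(1\le s\le t).$$

Maximize the concave function $\sum_j(M^t_{jj})^{1/2}$ subject to

$$(4.8)\qquad \sum_{a,b}X^s_{ja,lb}=M^{s-1}_{jl},\qquad\sum_aX^s_{ja,ja}\le M^{s-1}_{jj}\qquad\text{for all }j,l,s.$$

LEMMA 4.3. The value $S$ of the program satisfies

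$$D_t(w)\le S\le\kappa_tk^{t/2}\big(D_t(w)+(t+1)|I|\eta\big).$$

For fixed $t$ and rational $w$, it can be computed within $\eta$ in time polynomial in the length of the data, including $\eta$.

PROOF. Feasible solutions correspond to families $m^s$ and $x^s$ with Gram matrices $M^s$ and $X^s$, as follows. By (4.8), $x^s$ is a splitting of $m^{s-1}$. Further,

$$m^0_j=w_jb_*+\eta b^0_j,\qquad m^s_j=(x^sp)_j+\eta b^s_j,$$

where $b_*$ is a unit vector and the $b^s_j$ are orthonormal vectors orthogonal to all vectors introduced before them.

Given $f_1,\dots,f_t$, take $x^s_{ja}=m^{s-1}_j\,1\{a=f_s(j)\}$. The component of $m^t$ along $b_*$ is then $wP(f_1)\cdots P(f_t)$. This proves the lower bound.

For an arbitrary feasible solution, put $y_s=\kappa_{t-s}W_{t-s}(m^s)$, so that $y_t$ is its objective value. By Lemma 4.1, adding the vectors $\eta b^s_j$ increases $W_{t-s}$ by at most $k^{t/2}|I|\eta$. Hence Lemmas 4.1 and 4.2 give

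$$y_0\le\kappa_tk^{t/2}\big(D_t(w)+|I|\eta\big),\qquad y_s\le y_{s-1}+\kappa_tk^{t/2}|I|\eta.$$

This proves the upper bound.

The feasible set is explicitly bounded, because

$$\mathrm{tr}\,X^s\le\mathrm{tr}\,M^{s-1},\qquad \mathrm{tr}\,M^s\le k|I|\,\mathrm{tr}\,X^s+|I|\eta^2.$$

With $J$ the $k\times k$ matrix of ones, define recursively

$$X^s=\frac1{k^2}\,M^{s-1}\otimes J+\frac{\eta^2}{4k}\,\mathrm{Id}\otimes\Big(\mathrm{Id}-\frac Jk\Big).$$

These matrices satisfy the equations in (4.8) and satisfy the inequalities with slack at least $\eta^2/4$. Their eigenvalues are at least $\eta^2/(4k)$. So, within the affine space defined by the equations, we know an inner and an outer ball of polynomial encoding length. The ellipsoid method [8] therefore applies. ∎

THEOREM 4.1. Fix $\nu\ge2$ and put $C_\nu=2\kappa_{\nu-1}$. For any finite model with at most $k$ actions per state, $k\ge2$, one can compute in polynomial time numbers $\widehat\Delta_\nu$ and $\widehat\delta_2$ such that

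$$\Delta_\nu\le\widehat\Delta_\nu\le C_\nu k^{(\nu-1)/2}\Delta_\nu,\qquad \delta_2\le\widehat\delta_2\le C_2\sqrt k\,\delta_2.$$

Unless P = NP, neither exponent of $k$ can be lowered.

PROOF. Put $t=\nu-1$, and let $d$ be a common denominator of the transition probabilities, of polynomial encoding length. For each vector $w$ occurring in (4.1), the number $D_t(w)$ is either 0 or at least $d^{-\nu}$. Choose $\eta$ of polynomial encoding length with

$$\kappa_tk^{t/2}(\nu|I|+2)\eta<d^{-\nu}.$$

By Lemma 4.3 we can compute $S'$ with $S\le S'\le S+2\eta$. Then

$$D_t(w)\le S'<\kappa_tk^{t/2}D_t(w)+d^{-\nu}.$$

If $S'<d^{-\nu}$, then $D_t(w)=0$, and we replace $S'$ by 0. Otherwise $D_t(w)>0$, so $D_t(w)\ge d^{-\nu}$ and $S'\le2\kappa_tk^{t/2}D_t(w)$. By (4.1), half the largest of the numbers $S'$ serves as $\widehat\Delta_\nu$.

The definition of $\delta_2$ adds just one restriction to (4.1) with $\nu=2$: the second transition must again use $a$ in state $i$ and $a'$ in state $i'$. For each $(i,a,i',a')$, replace all actions of $i$ by copies of $a$ and all actions of $i'$ by copies of $a'$. Apply the preceding computation with $t=1$ to this modified model. Half the largest result serves as $\widehat\delta_2$.

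The last assertion follows from Theorem 3.2. ∎

REMARK 4.1. The inequality $\widehat\delta_2<1$ is a sufficient condition for C3 that can be checked in polynomial time. It holds for every model satisfying C3 with $\nu=2$ and $1-\rho<1/(C_2\sqrt k)$. More generally, the method separates $\delta_2\ge\theta^2$ from $\delta_2<\theta^2/(C_2\sqrt k)$. By Theorem 3.2, separating $\delta_2\ge\theta^2$ from $\delta_2\le k^{-1/2+\eta}$ is NP-hard for arbitrarily large $k$.

The slowly mixing models of Theorem 3.2 need not be multichain, since H3 does not provide games of value 1. We have not determined the critical exponent when case (i) is required to be exactly multichain, nor the best approximation factor for $\delta_\nu$ with $\nu\ge3$.
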